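\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\bV}{\bar V}
\newcommand{\bp}{\bar p}
\newcommand{\bb}{\bar b}

\begin{document}
\title{\bf Infinite sensitivity of the vanishing viscosity limit in a time dependent debt management problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the time dependent Hamilton-Jacobi system of a debt management game with smooth costs and bounded currency devaluation, as the volatility tends to zero. Take a stationary deterministic equilibrium, and a point near which it is smooth, the debt is growing, debt service is less than income, and bonds sell below par. Assume that the borrower either repays or devalues there; if he does both, one nondegeneracy condition is needed. As terminal data take stationary viscous solutions converging to the equilibrium, and add to the price a small multiple of a generic smooth bump. We prove that, a short time $t$ before the terminal date, the cost drops somewhere by an amount of order at least $t^3$ and the price rises by an amount of order at least $t^2$, \emph{no matter how small the multiple is}. Both rates are sharp as the multiple tends to zero. Hence the vanishing viscosity limit is not determined by the $C^\infty$ limit of the data.

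\medskip\noindent{\bf Key words.} Hamilton-Jacobi equations, debt management, vanishing viscosity, equilibrium selection, instability
\end{abstract}

\section{Introduction}
This paper is about the system
\begin{equation}\label{P}
\begin{cases}
V_t~=~-rV+H(x,V_x,p)+\e\,(x^2V_x)_x,\\[4pt]
p_t~=~(r+\lambda)-(r+\lambda+v^*(x,V_x))\,p+H_\xi(x,V_x,p)\,p_x+\e\,(x^2p_x)_x,
\end{cases}
\end{equation}
which describes feedback equilibria of a game between a sovereign borrower and risk-neutral lenders, of the kind studied in \cite{BJ,BMNP,BN,CGN,MN0,MN,NT}. The variable $x$ is the debt-to-income ratio, $t$ is the time left before a terminal date, and $\e=\sigma^2/2$, where $\sigma$ is the volatility of income. The unknowns are
\begin{itemize}
\item the optimal cost $V$ of the borrower, who chooses a repayment rate $u$ and a devaluation rate $v$;
\item the bond price $p$, which is the lenders' expected payoff under this policy.
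\end{itemize}

For $\e>0$, stationary equilibria were obtained in \cite{BMNP,MN0} as steady states of \eqref{P}. For $\e=0$, Marigonda and Nguyen \cite{MN} built a stationary equilibrium directly, by joining smooth arcs. They asked whether the structure of the solution survives as $\sigma\to0$, and pointed to vanishing viscosity as the natural link between the two theories. For a related stationary model with bankruptcy risk, such a limit was studied by Bressan and Jiang \cite{BJ}. Behind this question is the hope that a deterministic equilibrium predicts what happens in an economy with little noise, as a viscosity solution does for a single Hamilton-Jacobi equation.

We show that this hope fails once time dependent strategies are taken into account, and that it fails on the smooth arcs, away from all the discontinuities. Let $(\bV,\bp)$ be a deterministic steady state, and let $x_0$ be a regular point (Definition \ref{reg}). This means that the solution is smooth near $x_0$, the debt is growing, $(\lambda+r)x_0<1$ and $\bp(x_0)<1$. Assume that
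\[
\gamma~\doteq~H_{\xi\xi}\,\bp\,'-\bp\,v^*_\xi
\]
does not vanish at $x_0$. This is automatic if exactly one of the two controls is in use. Let $(\bV_\e,\bp_\e)$ be steady states of \eqref{P} converging to $(\bV,\bp)$ near $x_0$, and solve \eqref{P} with data $(\bV_\e,\bp_\e+\alpha\psi)$, where $\psi$ is a fixed generic smooth bump with an edge at $x_0$. In economic terms, a third party will pay a tiny bonus to bondholders at one future date. Theorem \ref{main} states that, for all small $t,\alpha>0$,
\[
\liminf_{\e\to0}\,\max_x\,(\bV-V^\e)(t,x)\ge\nu_0t^3,\qquad
\liminf_{\e\to0}\,\max_x\,(p^\e-\bp)(t,x)\ge\nu_0t^2,
\]
where neither $\nu_0>0$ nor the range of $t$ depends on $\alpha$ or $\psi$. Upper bounds of the same order hold as $\alpha\to0$. Moreover,
\begin{itemize}
\item data converging to $(\bV,\bp)$ in $C^\infty$ can produce a vanishing viscosity limit which departs from $\bV$ at any prescribed point $x_0$ as above (Corollary \ref{nonsel});
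\item under explicit inequalities on the parameters, the theorem applies to every family of the stochastic equilibria of \cite{MN0}, which converge near the bankruptcy threshold to the first arc of \cite{MN} (Proposition \ref{example});
\item at regular points where neither control is used, the response is only of order $\alpha$ (Proposition \ref{passive}).
\end{itemize}
These results are local. They do not decide whether the stationary solutions converge on the whole interval $[0,x^*]$, and we do not claim that the new limits are feedback equilibria of the deterministic game.

Bressan and Shen \cite{BS} showed that the Cauchy problem for the value functions of a noncooperative game can be ill posed, and observed that viscous approximations appear to be unstable; see also \cite{Br}, and \cite{Deg} for degenerate time-inconsistent problems. Ostrov \cite{Os} found a nonstrictly hyperbolic system whose limit depends on the ratio of two viscosities. Aguiar and Amador \cite{AA} found multiple stationary equilibria in another debt model. In our case the principal part of the linearized deterministic system, along equilibrium trajectories, is the sideways heat equation $U_{tt}=H_p\gamma\,U_x$. Frequency $k$ grows at a rate of order $\sqrt{|k|}$, as for the Prandtl equation \cite{GD}. This alone does not give the theorem. A growing mode saturates at an amplitude which vanishes with its wavelength, so a perturbative construction in the manner of Grenier \cite{Gr} would only yield a vanishing effect. One must follow the disturbance through all the nonlinear scales up to size one. A cascade of this kind was proposed by Lorenz \cite{Lo} for the atmosphere.

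Two facts make this possible. First, every limit cost satisfies a second order differential inequality, related to Aronsson's equation \cite{Ar}. Its proof is in the spirit of the increasing slope estimate in \cite{CEG}. Second, if the cost has dropped by at most $h^3$, the disturbance spreads across equilibrium trajectories with speed $O(h)$. We combine them in an improvement of flatness iteration, a scheme borrowed from regularity theory (see e.g.\ \cite{Sa}). It shows that a response much smaller than $t^3$ forces the positive part of $\psi$ to be exponentially flat at $x_0$.

Section 2 describes the model and its regular points. The main theorem is proved in Section 3 and applied in Section 4. An appendix contains the proof of a propagation estimate.

\section{The model and its regular points}
\subsection{A debt management game with a terminal date}
Following \cite{MN0}, the debt-to-income ratio evolves in calendar time $s$ according to
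\[
dx=\big[f(x,u,v,p)+\sigma^2x\big]ds-\sigma x\,dW,\qquad
f(x,u,v,p)\doteq\frac{(\lambda+r)x-u}{p}-(\lambda+\mu+v)x .
\]
Here $r$ is the interest rate, $\lambda$ the rate of repayment of principal and $\mu$ the growth rate. We take $\lambda,\mu\ge0$, $\lambda+\mu>0$ and $r>\mu$. The borrower pays the running cost $L(u)+c(v)$. When $x$ reaches $x^*$ he pays the bankruptcy cost $B$, and the lenders recover a fraction $\theta\in\,]0,1]$. We assume that, for some $\delta_0>0$ and $0<v_{\max}<\infty$,
\begin{enumerate}
\item[\bf(A1)] $L\in C^\infty([0,1[)$, \ $L(0)=0$, \ $L'>0$, \ $L''\ge\delta_0$, \ $L(1-)=+\infty$;
\item[\bf(A2)] $c\in C^\infty([0,v_{\max}[)$, \ $c(0)=0$, \ $c'>0$, \ $c''\ge\delta_0$, \ $c(v_{\max}-)=+\infty$.
\end{enumerate}
Apart from smoothness, these are the assumptions on the costs in \cite{MN0}. In \cite{MN} one has $v_{\max}=\infty$, but the value function there is Lipschitz and is unaffected by a change of $c$ for large $v$. Set
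\begin{equation}\label{H}
H(x,\xi,p)\doteq\min_{u,v}\big\{L(u)+c(v)+f(x,u,v,p)\,\xi\big\}.
\end{equation}
The minimizers are $u^*=(L')^{-1}(\max\{\xi/p,L'(0)\})$ and $v^*=(c')^{-1}(\max\{x\xi,c'(0)\})$. They are bounded Lipschitz functions of $\xi/p$ and $x\xi$ respectively, and
\begin{equation}\label{DH}
H_\xi=f(x,u^*,v^*,p),\qquad H_p=\frac{(u^*-(\lambda+r)x)\,\xi}{p^2},\qquad
H_x=\Big(\frac{\lambda+r}p-\lambda-\mu-v^*\Big)\xi .
\end{equation}
We also write
\[
S(x,\xi,p)\doteq(r+\lambda+v^*)p-(r+\lambda),\qquad
\theta_{\min}\doteq\min\Big\{\theta,\frac{r+\lambda}{r+\lambda+v_{\max}}\Big\}.
\]
Dynamic programming and the Feynman-Kac formula lead to \eqref{P}. The It\^o drift $\sigma^2x$ has been included in the viscous terms.

By a \emph{solution} of \eqref{P} with $\e>0$ we mean a classical solution, $C^{1,2}$ up to $t=0$, with values in $[0,B]\times[\theta_{\min}/2,1]$. This box is invariant by the comparison principle. Solutions with smooth data exist by standard parabolic theory, either on a subinterval with Dirichlet conditions, or on $]0,x^*[$ through the regularization used in \cite{BMNP,MN0}. Theorem \ref{main} holds whatever the boundary conditions are.

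\subsection{Regular points}
Let $(\bV,\bp)$, with values in $[0,B]\times[\theta_{\min},1]$, be a piecewise smooth solution of
\begin{equation}\label{det}
r\bV=H(x,\bV',\bp),\qquad H_\xi(x,\bV',\bp)\,\bp\,'=S(x,\bV',\bp).
\end{equation}
Denote by $\bb\doteq H_\xi(x,\bV',\bp)$ the speed of the debt.

\begin{definition}\label{reg}
A point $x_0\in\,]0,x^*[$ is \emph{regular} if $(\bV,\bp)$ is a $C^1$ solution of \eqref{det} near $x_0$ and, at $x_0$,
\[
\bb>0,\qquad(\lambda+r)x_0<1,\qquad\bp<1,\qquad 0<\bV'\notin\{\bp L'(0),\,c'(0)/x_0\}.
\]
At regular points we set $\gamma(x)\doteq H_{\xi\xi}(x,\bV',\bp)\,\bp\,'-\bp\,v^*_\xi(x,\bV')$.
\end{definition}

Regular points form an open set, on which $(\bV,\bp)$ is $C^\infty$ by the implicit function theorem. The condition $\bb>0$ holds inside the arcs constructed in \cite{MN}. It implies $u^*<(\lambda+r)x$, hence $H_p<0$.

\begin{lemma}\label{sign}
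At a regular point, $\gamma>0$ if $u^*>0=v^*$, and $\gamma<0$ if $v^*>0=u^*$. If $\gamma\ne0$, then $H_{\xi\xi}<0$.
\end{lemma}
\begin{proof}
We have $H_{\xi\xi}=-u^*_\xi/p-xv^*_\xi$ with $u_\xi^*,v_\xi^*\ge0$, which gives the last claim. In the first case $H_{\xi\xi}<0$ and $\bb\,\bp\,'=(r+\lambda)(\bp-1)<0$. In the second case $\gamma=-v^*_\xi\,(x\bp)'$, and $\bb\,(x\bp)'=\bb\bp+xS=(r-\mu)x\bp>0$.
\end{proof}

\begin{lemma}\label{steady}
Let $J$ be an open interval whose closure consists of regular points. There exist steady states $(\bV_\e,\bp_\e)$ of \eqref{P} on $J$ converging uniformly to $(\bV,\bp)$ as $\e\to0$. Every such family converges in $C^k_{\rm loc}(J)$ for all $k$.
\end{lemma}
\begin{proof}
With $\xi=V'$ and $\pi=p'$, the stationary system reads
\begin{equation}\label{fast}
\e x^2\xi'=rV-H(x,\xi,p)-2\e x\xi,\qquad \e x^2\pi'=S(x,\xi,p)-(H_\xi(x,\xi,p)+2\e x)\pi .
\end{equation}
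Along $(\bV,\bp)$, the linearization in the fast variables $(\xi,\pi)$ has the double eigenvalue $-\bb/x^2<0$. By Tikhonov's theorem \cite{Ti}, the solutions with Cauchy data $(\bV,\bp,\bV',\bp\,')$ at the left end of $J$ converge uniformly to $(\bV,\bp)$.

Now take any uniformly convergent family and a small $\delta>0$. For small $\e$, the first right hand side in \eqref{fast} is negative at $\xi=\bV'+\delta$, positive at $\xi=\bV'-\delta$, and bounded away from zero there. Hence $\xi$ cannot leave the strip $|\xi-\bV'|\le\delta$ as $x$ increases. By the mean value theorem it meets this strip in any given subinterval, once $\e$ is small. Thus $\xi\to\bV'$ locally uniformly. The equations for $\pi,\xi',\pi',\xi'',\dots$ are linear in the respective unknown, with coefficient $-\bb+o(1)$, and involve only the preceding unknowns. The same argument applies to each in turn.
\end{proof}

\section{The response to a small perturbation}

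\begin{theorem}\label{main}
Assume {\bf(A1)-(A2)}. Let $x_0$ be a regular point with $\gamma(x_0)\ne0$, and put $\varsigma=\operatorname{sign}\gamma(x_0)$. Let $(\bV_\e,\bp_\e)$ be steady states of \eqref{P} converging uniformly to $(\bV,\bp)$ on an open interval $J\ni x_0$. Then there are a compact interval $J_0\subset J$ around $x_0$ and constants $\alpha_0,d_0,T_0,\nu_0,C_0>0$ with the following property.

Let $\psi\in C^\infty$ be supported between $x_0$ and $x_0-\varsigma\ell$, with $0<\ell\le d_0$ and $\|\psi\|_\infty\le\alpha_0$. Assume that
\begin{equation}\label{edge}
\psi(x_0-\varsigma s_j)\ge\exp(-s_j^{-\beta})\qquad\text{for some $\beta\in\,]0,1[$ and some sequence $s_j\to0+$}.
\end{equation}
Let $(V^\e,p^\e)$ be any solutions of \eqref{P} on $[0,T_0]\times J$ with
\begin{equation}\label{data}
V^\e(0,\cdot)=\bV_\e,\qquad p^\e(0,\cdot)=\bp_\e+\psi .
\end{equation}
Then for every $t\in\,]0,T_0[$ the following holds.
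\begin{itemize}
\item[(i)] $\displaystyle\liminf_{\e\to0}\max_{J_0}\big(\bV-V^\e(t,\cdot)\big)\ge\nu_0t^3$ \ and \ $\displaystyle\liminf_{\e\to0}\max_{J_0}\big(p^\e(t,\cdot)-\bp\big)\ge\nu_0t^2$.
\item[(ii)] $\displaystyle\limsup_{\e\to0}\max_{J_0}\Big(t^{-1}|V^\e(t,\cdot)-\bV|+|p^\e(t,\cdot)-\bp|\Big)\le C_0\big(t^2+\|\psi\|_\infty\big)$.
\item[(iii)] Let $\dot{\mathbf x}=-\bb(\mathbf x)$, $\mathbf x(0)=x_0$. Then $(V^\e,p^\e)(t,x)\to(\bV,\bp)(x)$ at all $x\in J_0$ with $|x-\mathbf x(t)|\ge C_0(t^2+\|\psi\|_\infty+\ell)$.
\end{itemize}
\end{theorem}

\begin{remark}\label{generic}
Since $\beta$ can be increased, \eqref{edge} is preserved when $\psi$ is multiplied by any $\alpha>0$. An example is $\psi(x_0-\varsigma s)=\alpha\exp(-s^{-1/4}-(\ell-s)^{-1/4})$ for $0<s<\ell$. Condition \eqref{edge} is also generic, in the sense of Baire, among smooth functions supported in the given interval. Indeed, the set where $\psi(x_0-\varsigma s)>\exp(-s^{-1/2})$ for some $s<1/n$ is open. It is dense because one can cut $\psi$ off near $x_0$ and add the example with small $\alpha$.
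\end{remark}

We first fix notation. Shrink $J$ so that $\bar J$ consists of regular points with $\gamma\neq0$. The coordinate
\[
y\doteq\varsigma\Big(t+\int_{x_0}^x\frac{dx'}{\bb(x')}\Big)
\]
satisfies $y_t=\bb\,y_x$, so it labels the equilibrium trajectories. Fix $d>0$ such that $\{0\le t\le T_0,\ |y|\le8d\}$ is a compact subset of $[0,T_0]\times J$ for all small $T_0\le1$. Set
\[
Q_\tau\doteq\{0\le t\le\tau,\ |y|\le5d\},\qquad Q\doteq Q_{T_0}.
\]
For small $T_0$ we can choose $J_0$ with $Q\cap\{|y|\le4d\}\subset[0,T_0]\times J_0\subset Q$. Choose $d_0$ so that $\psi$ is supported in $-d\le y\le0$. Define
\[
U^\e\doteq e^{rt}(V^\e-\bV),\qquad P^\e\doteq p^\e-\bp .
\]
Let $u,v$ and $b=f(x,u,v,p^\e)$ be the controls and the drift of the solution $(V^\e,p^\e)$. In the variables $(t,x)$, let
\[
\cL\doteq-\partial_t+b\,\partial_x+\e\,\partial_x(x^2\partial_x).
\]
Then \eqref{P} reads $\cL V^\e=rV^\e-L(u)-c(v)$ and $\cL p^\e=S(x,V^\e_x,p^\e)$.

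Large and small positive constants are denoted by $C$ and $\nu$. They never depend on $\psi$ or $\e$, nor on $T_0$ and $\alpha_0$, which will be reduced finitely many times. The symbol $o(1)$ refers to $\e\to0$ with everything else fixed, and $a_\pm=\max\{\pm a,0\}$.

\subsection{A priori estimates}
The first lemma says that a disturbance of the price of size $\kappa^2$ enters an unperturbed region with relative speed $O(\kappa)$. It is proved in the Appendix, without using $\gamma\ne0$.

\begin{lemma}\label{prop}
There is a constant $\Lambda\ge1$ such that the following holds for all $\kappa,\rho>0$. Let
\[
D=\{0\le t\le t_1,\ \ y_1+\Lambda\kappa t\le y\le y_2-\Lambda\kappa t\},\qquad t_1\le T_0,\quad[y_1,y_2]\subset[-8d,8d].
\]
Assume that $\psi=0$ on the base of $D$, and that $|P^\e|\le\kappa^2/2$ and $|U^\e|\le\kappa\rho/2$ in $D$ for small $\e$. Then $U^\e,P^\e,U^\e_y,P^\e_y\to0$ uniformly on the part of $D$ at $y$-distance at least $2\rho$ from the lateral sides. The same is true along subsequences.
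\end{lemma}

Apply this to the bases $\pm[d,8d]$, with $\rho=d$ and with $\kappa$ so large that the two bounds hold for every solution. For small $T_0$ we obtain
\begin{equation}\label{buffer}
U^\e,\,P^\e,\,U^\e_y,\,P^\e_y\to0\qquad\text{uniformly on }Q\cap\{|y|\ge4d\}.
\end{equation}

Next we show that the borrower never buys back debt. This property is familiar from other debt models \cite{DHT}. Here it provides the gradient bound.

\begin{lemma}\label{buy}
Let $N(x)\doteq L'((\lambda+r)x)$. For small $\e$ one has $0\le V^\e_x\le p^\e N$ in $Q$, and hence $u\le(\lambda+r)x$.
\end{lemma}
\begin{proof}
Write $p=p^\e$ and $\eta=V^\e_x/p$. By Schauder estimates $\eta$ is $C^{1,2}$ for $t>0$. Differentiate the first equation of \eqref{P}, and use $\cL p=S$ together with the identity $\eta S+H_x-rp\eta=-\mu p\eta$, which follows from \eqref{DH}. This gives
\begin{equation}\label{euler}
\cL\eta+2\e(x\eta)_x-\mu\eta+\frac{p_x}p\Big[2\e x(x\eta)_x-\frac{((\lambda+r)x-u)\,\eta}{p}\Big]=0 .
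\end{equation}
We have $0<\bV'/\bp<N$. By \eqref{buffer} and Lemma \ref{steady}, $\nu\le\eta\le N-\nu$ on the parabolic boundary of $Q$ if $\alpha_0$ and $\e$ are small. For fixed $\e$, \eqref{euler} is a linear homogeneous equation for $\eta$ with bounded coefficients. Hence $\eta\ge0$.

Let $M(x)\doteq2x(xN)'L''((\lambda+r)x)/N>0$, and suppose that $\eta$ reaches $N-\e pM$ for the first time at some point. At that point,
\begin{gather*}
\cL\eta\le bN'+O(\e)+O(\e^2)|p_x|,\qquad (x\eta)_x=(xN)'-\e xMp_x+O(\e),\\
(\lambda+r)x-u=\frac{\e pM}{L''((\lambda+r)x)}+O(\e^2),\qquad b\le-(\lambda+\mu)x+O(\e).
\end{gather*}
By the choice of $M$, the bracket in \eqref{euler} equals $-2\e^2x^2Mp_x+O(\e^2)$. Therefore
\[
0\le-(\lambda+\mu)xN'+C\e+\e^2\big(C|p_x|-\nu p_x^2\big),
\]
which is false for small $\e$.
\end{proof}

Thus $V^\e_x$ and $V^\e_t-\e(x^2V^\e_x)_x$ are uniformly bounded in $Q$. Averaging in $x$ over a length $\delta$ gives $|V^\e(t,x)-V^\e(t',x)|\le C\delta+C(1+\e/\delta)|t-t'|$. So every sequence $\e\to0$ has a subsequence along which $V^\e$ converges uniformly on $Q$ to a $C$-Lipschitz function $V$. After a further extraction, $p^\e$ $\Gamma$-converges to a lower semicontinuous function $p$. This means that $\liminf p^\e(z_\e)\ge p(z)$ whenever $z_\e\to z$, and that $p^\e(z_\e)\to p(z)$ for some \emph{recovery sequence} $z_\e\to z$.

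It suffices to prove Theorem \ref{main} along such subsequences. We fix one, and write $U=e^{rt}(V-\bV)$ and $P=p-\bp$. Note that $U=0$ for $t=0$ and for $|y|\ge4d$.

\subsection{A second order inequality for the limit cost}
Fix a compact neighborhood $\mathcal N$ of the graph of $(\bV',\bp)$ over $\bar J$, near which $H$ is smooth and $\xi>0$, $H_\xi>0$, $H_{\xi\xi}<0$. A \emph{test pair} is a pair of smooth functions $(\Phi,\Pi)$ of $(t,x)$ such that
\[
(x,\Phi_x,\Pi)\in\mathcal N,\qquad\Phi_t+r\Phi=H(x,\Phi_x,\Pi).
\]
Call $u_\Phi,v_\Phi,b_\Phi$ its controls and drift, and set
\[
\cR\doteq\Pi_t-b_\Phi\Pi_x+S(x,\Phi_x,\Pi),\qquad E\doteq|u-u_\Phi|+|v-v_\Phi| .
\]
The equilibrium $(\bV,\bp)$ is a test pair with $\cR=0$. In the next two lemmas, a test pair is given near a rectangle $\mathcal K\subset Q$ in the variables $(t,y)$. The functions $U^\e,P^\e,U,P$ are formed with $(\Phi,\Pi)$ in place of $(\bV,\bp)$, and the constants may depend on the pair.

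\begin{lemma}\label{basic}
In $\mathcal K$ one has
\begin{align}
\cL U^\e&\le-\nu\,(E^2+|P^\e|)+CP^\e_++o(1),\label{LU}\\
|\cL P^\e-\cR|+|b-b_\Phi|&\le C\,(E+|P^\e|)+o(1).\label{LP}
\end{align}
Along every curve $\dot x=-b_\Phi$ in the interior of $\mathcal K$, for a.e.\ $t$,
\begin{equation}\label{sub}
\frac{d}{dt}U\le CP_--\nu P_+ .
\end{equation}
\end{lemma}
\begin{proof}
\textbf{1.} Estimate \eqref{LP} follows from $\cL P^\e=S(x,V_x^\e,p^\e)+\Pi_t-b\Pi_x+o(1)$ and the formulas for $S$ and $f$. Next,
\[
\cL U^\e=-e^{rt}\big[L(u)+c(v)+b\,\Phi_x-H(x,\Phi_x,\Pi)\big]+o(1).
\]
By the uniform convexity of $L$ and $c$, the bracket is at least
\[
\frac{\delta_0}4E^2-\frac{((\lambda+r)x-u)\,\Phi_x}{p^\e\,\Pi}\,P^\e .
\]
The last fraction is bounded, and nonnegative by Lemma \ref{buy}. Since $u_\Phi\le(\lambda+r)x-\nu$, at each point either this fraction or $E$ is bounded away from zero. As $|P^\e|\le C$, we get \eqref{LU}.

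\textbf{2.} Define $\hat H$ as in \eqref{H} with the constraint $u\le(\lambda+r)x$. It is concave in $\xi$, nonincreasing in $p$ for $\xi\ge0$, and equal to $H$ for $\xi\le pN$. Let $\zeta=V^\e_x-\Phi_x$, which is bounded. Since $H_{\xi\xi}<0$ on $\mathcal N$,
\[
\hat H(x,V^\e_x,\Pi)-H(x,\Phi_x,\Pi)-b_\Phi\zeta\le-\nu\zeta^2 .
\]
The difference $\hat H(x,V_x^\e,p^\e)-\hat H(x,V_x^\e,\Pi)$ is at most $CP^\e_-$. If $|\zeta|$ is small and $P^\e\ge0$, it is at most $-\nu P^\e$, because $H_p<0$ on $\mathcal N$. Adding the two estimates and using Lemma \ref{buy}, we find in all cases
\[
U^\e_t-b_\Phi U^\e_x\le CP^\e_--\nu P^\e_++\e e^{rt}(x^2V^\e_x)_x .
\]
The last term tends to zero in distributions. By Fatou's lemma, $U_t-b_\Phi U_x\le CP_--\nu P_+$ almost everywhere. Hence the integral form of \eqref{sub} holds along almost every curve. It extends to every curve because $U$ is continuous and the right hand side is bounded and upper semicontinuous.
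\end{proof}

No continuity of the limit price is available. The next lemma is the substitute.

\begin{lemma}\label{path}
Let $\delta>0$. For small $\e$, from every point of $\mathcal K$ there starts a continuous path $s\mapsto(t_1-s,y(s))$, ending when it meets the bottom or a lateral side of $\mathcal K$, with the following properties. Put $I(s)=\int_0^s(E^2+|P^\e|)$ and $\Omega(s)=\sqrt{sI(s)}+I(s)$. Then
\begin{align}
U^\e(s)+\nu I(s)&\le U^\e(0)+C\textstyle\int_0^sP^\e_++\delta,\label{p1}\\
P^\e(s)&\le P^\e(0)+\textstyle\int_0^s\cR+C\Omega(s)+\delta,\label{p2}
\end{align}
and $|y(s)-y(0)|\le Cs+\delta$. For the pair $(\bV,\bp)$ one also has
\begin{equation}\label{p3}
|y(s)-y(0)|\le C\Omega(s)+\delta .
\end{equation}
Suppose in addition that $\cR\le0$, $h\le\nu$, $\delta\le h^3\le Y\le h$, $P^\e(0)\le Y/h$, and $U^\e(0)-U^\e\le Y$ along the path. Then
\begin{equation}\label{p4}
I(s)\le CY,\qquad\Omega(s)\le C\sqrt{hY}\qquad\text{for }s\le3h .
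\end{equation}
\end{lemma}
\begin{proof}
Run the diffusion generated by $\cL$ until it exits $\mathcal K$, and apply It\^o's formula to $U^\e$, $P^\e$ and $y$. By Lemma \ref{buy}, the martingale parts of $U^\e$ and $y$ have quadratic variation $O(\e)$. They stay in $[-\delta/2,\delta/2]$ with probability $1-o(1)$. The martingale part of $P^\e$ is bounded by a constant $C$, because $P^\e$ and $\cL P^\e$ are bounded. By optional stopping, it stays below $\delta/2$ with probability at least $\delta/(2C+\delta)$. For small $\e$, some sample path has all three properties. Now \eqref{p1}--\eqref{p3} follow from \eqref{LU}, \eqref{LP}, the identity $\cL y=(b-\bb)y_x+o(1)$, and $\int_0^s(E+|P^\e|)\le\Omega(s)$.

For the last claim, insert \eqref{p2} in \eqref{p1}. This gives $I\le C(Y+h^{3/2}\sqrt I+hI)$, hence $I\le CY$.
\end{proof}

In the next statement $U$ refers again to $(\bV,\bp)$, and derivatives of $\phi$ are taken in the variables $(t,y)$.

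\begin{proposition}\label{aronsson}
Let $\phi(t,y)$ be smooth, and let $U-\phi$ have a local minimum at an interior point $z$ of $Q$ where $g\doteq|\phi_t|+|\phi_y|\le\nu$. Then there are $A_1,A_2\in[\nu,C]$ such that, at $z$,
\begin{equation}\label{ar}
A_1\phi_y+A_2\phi_{tt}\le C\big(|\phi_t|+g^2+g|\phi_{ty}|+g^2|\phi_{yy}|\big).
\end{equation}
The constants do not depend on $\phi$.
\end{proposition}
\begin{proof}
\textbf{1.} Let $\Phi=\bV+e^{-rt}\phi$. Then $\Phi_x=\bV'+\zeta$ with $\zeta=\varsigma e^{-rt}\phi_y/\bb$. The equation for a test pair is
\[
H(x,\bV'+\zeta,\Pi)=H(x,\bV',\bp)+\bb\,\zeta+e^{-rt}\phi_t .
\]
Since $H_p<0$, for small $g$ it has a solution $\Pi=\bp+\Theta(t,x,\phi_y,\phi_t)$, where $\Theta$ is a fixed smooth function. When the last two arguments vanish, $\Theta=\partial_3\Theta=0$ and $\partial_4\Theta=e^{-rt}/H_p$. Hence $\Theta,\partial_1\Theta,\partial_2\Theta$ are $O(|\phi_t|+g^2)$, while $\partial_3\Theta=O(g)$ and $-\partial_4\Theta\in[\nu,C]$. By \eqref{det} and the definition of $\gamma$,
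\[
S(x,\Phi_x,\Pi)-b_\Phi\,\bp\,'=-\gamma\zeta+O(|\phi_t|+g^2).
\]
Moreover $(\partial_t-b_\Phi\partial_x)y=(\bb-b_\Phi)y_x=O(g)$. The chain rule now gives
\[
\cR=-\frac{e^{-rt}|\gamma|}{\bb}\,\phi_y+\partial_4\Theta\,\phi_{tt}+O\big(|\phi_t|+g^2+g|\phi_{ty}|+g^2|\phi_{yy}|\big).
\]
It remains to prove that $\cR(z)\ge0$.

\textbf{2.} In this step $U,P$ refer to $(\Phi,\Pi)$, so that $U$ has a local minimum at $z$. If $P(z)>0$, then $P$ is bounded below by a positive constant near $z$, and \eqref{sub} contradicts minimality. Thus $P(z)\le0$.

Suppose that $\cR\le-\omega<0$ on a small rectangle around $z$. Take $h$ small, and apply Lemma \ref{path} with $\delta=Y=h^3$, starting from a recovery sequence for $z$. The path stays in the rectangle for $s\le h$, and \eqref{p4} gives $I(h)\le Ch^3$. On the other hand, \eqref{p2} and \eqref{p4} give $P^\e(s)\le Ch^2-\omega s$, whence $I(h)\ge\omega h^2/2-Ch^3$. This is a contradiction for small $h$.
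\end{proof}

From now on only the pair $(\bV,\bp)$ is used. Since $CE\le\nu E^2/h+C'h$, estimates \eqref{LU}--\eqref{LP} imply that, for fixed $h\in\,]0,1]$ and small $\e$,
\begin{equation}\label{comb}
\cL\big(\pm P^\e-U^\e/h\big)\ge-Ch-C|P^\e|/h .
\end{equation}

\subsection{Improvement of flatness}
We first show that, on the unperturbed side, a lower bound on $U$ controls both unknowns.

\begin{lemma}\label{sup}
There is a constant $C_1\ge1$ with the following property. Let $0\le w\le d$, $h>0$ and $0\le t_0\le T_0-3h$. Assume that $U\ge-h^3$ on $\mathcal K=[t_0,t_0+3h]\times[w,5d]$, and that $U^\e,P^\e\to0$ uniformly on the bottom of $\mathcal K$. Then, for small $\e$,
\begin{equation}\label{supb}
|U^\e|\le C_1h^3,\qquad|P^\e|\le C_1h^2
\end{equation}
on $[t_0,t_0+2h]\times[w+C_1h^2,5d]$.
\end{lemma}
\begin{proof}
We use Lemma \ref{path} in $\mathcal K$ with $\delta=h^3$.

\textbf{1.} Let $K$ be a large constant. Fix $y\in[w+Kh^2,4d]$ and set $Y(t)=U(t,y)+2h^3\ge h^3$. Consider a time $t\in\,]t_0,t_0+3h[$ with $P(t,y)<0$ and $Y(t)\le Kh^3$. Start a path from a recovery sequence for $(t,y)$. For small $T_0$, \eqref{p4} applies with $Y=Y(t)$. By \eqref{p3} the path moves by at most $C\sqrt K h^2$. This is less than $Kh^2/2$ for large $K$, and less than $d/2$ for small $T_0$. So the path ends on the bottom, where $P^\e=o(1)$, and \eqref{p2} yields
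\[
P_-(t,y)\le C\sqrt{hY(t)} .
\]
By \eqref{sub}, $Y'\le C\sqrt{hY}$ as long as $Y\le Kh^3$, with $C$ independent of $K$. Since $Y(t_0)=2h^3$, it follows that $Y\le Ch^3$ on $[t_0,t_0+3h]$, once $K$ is fixed large enough.

Knowing this, we can repeat the path argument from any point of the same region where $P^\e<0$. Together with \eqref{buffer}, this gives for small $\e$
\begin{equation}\label{half}
|U^\e|\le Ch^3,\qquad P^\e\ge-Ch^2\qquad\text{on }\mathcal K'\doteq\mathcal K\cap\{y\ge w+Kh^2\}.
\end{equation}

\textbf{2.} Let $\hat y=w+(K+K')h^2$, with $K'>0$ a constant to be chosen. Integrating \eqref{sub} along $y=\hat y$ and using \eqref{half}, we get $\int P_+\,dt\le Ch^3$. Hence $P(\hat t,\hat y)\le Ch^2$ for some $\hat t\in\,]t_0+2h,t_0+3h[$. Start a path from a recovery sequence for this point. Then \eqref{p4} applies with $Y=Ch^3$. Along the path, $P^\e\le Ch^2$ and $|y-\hat y|\le Ch^2$, with $C$ independent of $K'$. Choosing $K'$ larger than this constant, we make sure that the path stays in $\mathcal K'$ and reaches the bottom.

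Let $G$ be the part of $\mathcal K'\cap\{t\le t_0+2h\}$ between the path and the line $y=5d$. The function $F=P^\e-U^\e/h$ is at most $Ch^2$ on the parabolic boundary of $G$. By \eqref{half} we have $|P^\e|\le F_++Ch^2$, so \eqref{comb} gives $\cL F\ge-Ch-CF_+/h$ in $G$. Since $G$ has height $2h$, the maximum principle yields $F\le Ch^2$. Thus $P^\e\le Ch^2$ in $G$.
\end{proof}

\begin{lemma}\label{width}
There is a constant $C_2$ with the following property. If $0<3h\le t_1\le T_0$ and $U\ge-h^3$ on $Q_{t_1}\cap\{y\ge0\}$, then $U=0$ on $Q_{t_1-2h}\cap\{y\ge C_2ht_1\}$.
\end{lemma}
\begin{proof}
Put $\kappa=3C_1h$, $\rho=h^2$ and $\Gamma(t)=C_1h^2+\Lambda\kappa t$. For small $T_0$ we have $\Gamma+2h^2\le d$. We claim that \eqref{supb} holds on $Q_{jh}\cap\{y\ge\Gamma(t)\}$, for small $\e$, whenever $j\ge2$ and $(j+1)h\le t_1$.

For $j=2$ this is Lemma \ref{sup} with $t_0=w=0$. Assume the claim for $j$. Lemma \ref{prop} and \eqref{buffer} then give
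\begin{equation}\label{vanish}
U^\e,P^\e\to0\quad\text{uniformly on }Q_{jh}\cap\{y\ge\Gamma(t)+2h^2\}.
\end{equation}
If $(j+2)h\le t_1$, apply Lemma \ref{sup} with $t_0=(j-1)h$ and $w=\Gamma(t_0)+2h^2$. Since $w+C_1h^2\le\Gamma(jh)$, the claim follows for $j+1$.

The last admissible $j$ satisfies $jh>t_1-2h$, and \eqref{vanish} gives the result.
\end{proof}

\begin{lemma}\label{improve}
There is a constant $\nu_1\in\,]0,1[$ with the following property. Let $\tau/2\le t_1\le\tau\le T_0$, $0<\vartheta\le1/4$, $K\ge1$ and $h=\nu_1\vartheta\tau/K$. If $U\ge-h^3$ on $Q_{t_1}\cap\{y\ge-\tau^2/K\}$, then
\[
U\ge-h^3e^{-\vartheta K/4}\qquad\text{on }Q_{t_1-\vartheta\tau}\cap\{y\ge-\nu_1\vartheta\tau^2/K\}.
\]
\end{lemma}
\begin{proof}
Let $t_2=t_1-\vartheta\tau/2$, $w=C_2h\tau$ and $k=K/\tau\ge1$. If $\nu_1\le1/4$, Lemma \ref{width} gives $U=0$ for $t\le t_2$, $y\ge w$. On the rectangle $[0,t_2]\times[-\tau^2/K,w]$ consider
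\[
\phi(t,y)=-h^3\exp\big\{k(t-t_2)+Ak^2(w-y)\big\},
\]
with a constant $A\ge1$. On the sides $t=0$ and $y=w$ we have $U=0>\phi$. On the other two sides the exponent is nonnegative, so $\phi\le-h^3\le U$.

Suppose that $U-\phi$ has a negative minimum. It is attained at an interior point, where $-h^3\le U<\phi<0$. There $k^3|\phi|\le(kh)^3\le\nu_1^3$ and $g\le2Ak^2|\phi|\le2A\nu_1^3$. Dividing \eqref{ar} by $k^2|\phi|$ we obtain
\[
\nu A\le C+CA^2\nu_1^3+CA^4\nu_1^6 .
\]
This is false if we first fix $A$ large and then $\nu_1$ small. Hence $U\ge\phi$.

For $t\le t_1-\vartheta\tau$ and $y\ge-\nu_1\vartheta\tau^2/K$, the exponent is at most $-\vartheta K/2+A(C_2+1)\nu_1\vartheta K$. This is at most $-\vartheta K/4$ for small $\nu_1$.
\end{proof}

\begin{proposition}\label{flat}
There is a constant $\nu_2>0$ with the following property. If $U\ge-\nu_2\tau^3$ on $Q_\tau$ for some $\tau\in\,]0,T_0]$, then for every $\beta'<1$ and all sufficiently small $s>0$,
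\[
U(t,-s)\ge-\exp(-s^{-\beta'})\qquad\text{for all }t\le\tau/2 .
\]
\end{proposition}
\begin{proof}
For $j\ge0$ let
\[
\vartheta_j=2^{-j-2},\qquad K_{j+1}=\frac{K_j}{\nu_1\vartheta_j},\qquad h_j=\frac{\nu_1\vartheta_j\tau}{K_j},\qquad \tau_{j+1}=\tau_j-\vartheta_j\tau,
\]
with $\tau_0=\tau$. Then $\tau_j\ge\tau/2$ and $\vartheta_jK_j\ge2^{j-2}K_0$. So we can fix a constant $K_0\ge1$ such that
\[
e^{-\vartheta_jK_j/12}\le\nu_1\vartheta_j/2=h_{j+1}/h_j\qquad\text{for all }j.
\]
Set $\nu_2=(\nu_1\vartheta_0/K_0)^3$, so that the hypothesis reads $U\ge-h_0^3$. By Lemma \ref{improve} and induction,
\[
U\ge-h_j^3e^{-\vartheta_jK_j/4}\ge-h_{j+1}^3\qquad\text{on }Q_{\tau_{j+1}}\cap\{y\ge-\tau^2/K_{j+1}\}.
\]
Given a small $s$, choose $j$ with $\tau^2/K_{j+2}<s\le\tau^2/K_{j+1}$. Since $\ln K_j\sim\frac12j^2\ln2$, we have $\vartheta_jK_j/4=K_{j+2}^{1-\omega_j}$ with $\omega_j\to0$. This exceeds $s^{-\beta'}$ when $s$ is small.
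\end{proof}

\subsection{Proof of the main theorem}
\begin{proof}[Proof of Theorem \ref{main}]
\textbf{1.} \emph{Upper bounds.} Let $a_\e=\max_{Q_t}|P^\e|$. Where $U^\e_x=0$ we have $V^\e_x=\bV'$, hence $|\cL U^\e|\le C|P^\e|+o(1)$. By the maximum principle and \eqref{buffer},
\begin{equation}\label{UA}
|U^\e|\le Cta_\e+o(1)\qquad\text{on }Q_t .
\end{equation}
Apply the maximum principle to \eqref{comb} with $h=Kt$, where $KT_0\le1$. We obtain
\[
a_\e\le\|\psi\|_\infty+CKt^2+Ca_\e/K+o(1).
\]
Fixing $K$ large gives $a_\e\le C(t^2+\|\psi\|_\infty)+o(1)$. With \eqref{UA}, this proves (ii). Part (iii) follows from \eqref{buffer} and Lemma \ref{prop}, applied on each side of the support of $\psi$ with $\kappa=C(t^2+\|\psi\|_\infty)^{1/2}$ and $\rho=\kappa t$.

\medskip
\textbf{2.} \emph{The limit is not flat.} Let $a_j=\psi(x_0-\varsigma s_j)\to0$, and let $y_j$ be the $y$-coordinate of the point $(0,x_0-\varsigma s_j)$. Then $\nu s_j\le-y_j\le Cs_j$. Let $\omega>0$ be small, depending on the Lipschitz constant of $\psi$, and let $j$ be large.

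For $0<t\le\omega a_j$, start a path from a recovery sequence for $(t,y_j)$, with $\delta\le t$. It ends at a point where $\psi\ge a_j/2$. Since $\Omega(s)\le Cs$, \eqref{p2} gives $P(t,y_j)\ge a_j/2-Ct\ge a_j/4$. By \eqref{sub} and \eqref{edge},
\[
U(\omega a_j,y_j)\le-\nu\omega a_j^2\le-\nu\omega\exp(-2s_j^{-\beta}).
\]
For large $j$ this is incompatible with the conclusion of Proposition \ref{flat} when $\beta<\beta'<1$. Therefore
\begin{equation}\label{low}
\min_{Q_\tau}U<-\nu_2\tau^3\qquad\text{for every }\tau\in\,]0,T_0].
\end{equation}

\medskip
\textbf{3.} \emph{The cost at a fixed time.} Let $m(t)=\max_yU_-(t,y)$ and $\chi(t)=1-e^{-At}$, with $A$ a large constant and $AT_0\le1$. For $t_1\in\,]0,T_0]$ and small $\delta>0$, consider
\[
\phi(t)=-(m(t_1)+\delta)\,\chi(t)/\chi(t_1).
\]
Then $\phi\le U$ on $\partial Q_{t_1}$ and $\phi_{tt}=A|\phi_t|>0$. By step 1, $|\phi_t|$ is small if $\alpha_0$ and $T_0$ are small. So \eqref{ar} fails everywhere, and $U-\phi$ attains its minimum on $\partial Q_{t_1}$. Letting $\delta\to0$, we find that $m/\chi$ is nondecreasing.

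In particular $m$ is nondecreasing, and \eqref{low} gives $m(t)\ge\nu_2t^3$. This is the first inequality in (i).

\medskip
\textbf{4.} \emph{The price at a fixed time.} Let $0<t<t+\delta\le T_0$. By step 3,
\[
m(t+\delta)-m(t)\ge\nu\delta\,m(t)/t\ge\nu\delta t^2 .
\]
Put $\pi_\e=\max_yP^\e_+(t,y)$. Since $\cL P^\e\ge-C$, we have $P^\e\le\pi_\e+C\delta+o(1)$ for times in $[t,t+\delta]$. By \eqref{LU}, $\cL U^\e\le CP^\e_++o(1)$, and the maximum principle gives
\[
m(t+\delta)-m(t)\le C\delta\,\big(\liminf\pi_\e+\delta\big).
\]
Letting $\delta\to0$ yields $\liminf\pi_\e\ge\nu t^2$. In view of \eqref{buffer}, this completes the proof.
\end{proof}

\section{Consequences for the stationary equilibria}
Our first application needs no assumption on the stochastic equilibria.

\begin{corollary}\label{nonsel}
Assume {\bf(A1)-(A2)}, and let $x_0$ be a regular point with $\gamma(x_0)\ne0$. There are an open interval $J\ni x_0$, a sequence $\e_n\to0$, and solutions $(V_n,p_n)$ of \eqref{P} on $[0,T_0]\times J$ with $\e=\e_n$, such that:
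\begin{itemize}
\item the data $(V_n,p_n)(0,\cdot)$ converge to $(\bV,\bp)$ in $C^\infty_{\rm loc}(J)$;
\item $V_n$ converges uniformly on $[0,T_0]\times J_0$ to a Lipschitz function $V$;
\item for $0<t<T_0$ one has $\nu_0t^3\le\max_{J_0}(\bV-V(t,\cdot))\le C_0t^3$, and $V=\bV$ wherever $|x-\mathbf x(t)|\ge C_0t^2$.
\end{itemize}
\end{corollary}
\begin{proof}
Take the steady states of Lemma \ref{steady}. By Remark \ref{generic} there are functions $\psi_n$ as in Theorem \ref{main} with $\ell\le1/n$ and $\|\psi_n\|_{C^n}\le1/n$. Let $V^{(n)}$ be a subsequential limit, as $\e\to0$, of the corresponding costs. The functions $V^{(n)}$ are uniformly Lipschitz and satisfy the bounds on the cost in Theorem \ref{main}. Extract a convergent subsequence, and choose $\e_n$ by a diagonal argument.
\end{proof}

The unperturbed data $(\bV_\e,\bp_\e)$ have the same $C^\infty$ limit, and they produce the limit $\bV$. Since $x_0$ may be moved within an interval, there is a continuum of different local limits.

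We next give conditions under which Theorem \ref{main} applies to the stationary stochastic equilibria themselves. By these we mean steady states of \eqref{P} on $[0,x^*]$ with values in $[0,B]\times[\theta_{\min},1]$, with $V$ nondecreasing, $(V,p)(0)=(0,1)$ and $(V,p)(x^*)=(B,\theta)$. One exists for each $\e>0$ by \cite[Theorem 3.1]{MN0}.

\begin{proposition}\label{example}
Assume {\bf(A1)-(A2)}, $\theta<1$, $(\lambda+r)x^*<1$ and $(\lambda+r)x^*L'(0)<rB$. Assume also that there are $d_1\in\,]0,x^*[$ and $\xi_1\in\,]B/d_1,\,c'(0)/x^*[$ such that
\begin{equation}\label{cond}
\xi_1H_\xi(x,\xi_1,p)>rB\qquad\text{for all }x\in[x^*-d_1,x^*],\ p\in[\theta_{\min},1].
\end{equation}
Then every family of stationary stochastic equilibria converges uniformly near $x^*$ to the backward solution $(Z,q)$ of \cite{MN}, that is, the solution of \eqref{det} with $H_\xi>0$ and $(Z,q)(x^*)=(B,\theta)$. Every $x_0<x^*$ close to $x^*$ is regular with $\gamma(x_0)>0$, so Theorem \ref{main} applies to this family.
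\end{proposition}
\begin{proof}
Let $d_2=d_1-B/\xi_1>0$. By the mean value theorem, $\bV_\e'\le\xi_1$ somewhere in $[x^*-d_1,x^*-d_2]$. By concavity and \eqref{cond}, $H(x,\xi_1,p)>rB$. Hence \eqref{fast} shows that $0\le\bV_\e'\le\xi_1$ on $[x^*-d_2,x^*]$. On this interval $H_\xi\ge rB/\xi_1$. The second equation in \eqref{fast} then bounds $\bp_\e\,'$ on $[x^*-d_2/2,x^*]$, by the trapping argument of Lemma \ref{steady}.

Along subsequences we obtain a Lipschitz limit $(Z,q)$ with value $(B,\theta)$ at $x^*$. The same argument shows that $\bV_\e'$ converges to the unique root $\xi\in[0,\xi_1]$ of $H(x,\xi,q)=rZ$, and that $\bp_\e\,'$ converges to $S/H_\xi$. So $(Z,q)$ solves a Lipschitz system of ODEs equivalent to \eqref{det}, and it is unique.

At $x^*$ we have $rB=H\le(\lambda+r)x^*Z'/\theta$, so $Z'>\theta L'(0)$. Also $x^*Z'<c'(0)$. Thus $u^*>0=v^*$ near $x^*$, and Lemma \ref{sign} applies.
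\end{proof}

For example, take
\[
r=\lambda=\tfrac1{10},\quad\mu=\tfrac1{100},\quad x^*=1,\quad\theta=\tfrac12,\quad B=\tfrac1{250},\quad L(u)=\tfrac{u^2}{1-u}+\tfrac u{1000},\quad c(v)=-\ln(1-5v),
\]
with $d_1=1/2$ and $\xi_1=1/50$. Here $\theta_{\min}=1/2$. In \eqref{cond} one has $u^*\le1/50$ and $H_\xi\ge1/40$, so all the hypotheses hold.

Finally, we show that the effect disappears where the borrower uses neither control.

\begin{proposition}\label{passive}
Assume {\bf(A1)-(A2)}. Let $x_0$ be a regular point with $u^*=v^*=0$, and let $(\bV_\e,\bp_\e)$ be as in Theorem \ref{main}. There are $J_0,\alpha_0,d_0,T_0,C_0$ such that, for every smooth $\psi$ supported in $[x_0-d_0,x_0+d_0]$ with $\|\psi\|_{C^1}\le\alpha_0$, all solutions with data \eqref{data} satisfy
\[
\limsup_{\e\to0}\max_{[0,T_0]\times J_0}\big(|V^\e-\bV|+|p^\e-\bp|\big)\le C_0\|\psi\|_\infty .
\]
\end{proposition}
\begin{proof}
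Use the notation of Section 3 with $\varsigma=1$. Property \eqref{buffer} still holds. Put $\cL'=\cL+2\e x\partial_x$. As long as $u=v=0$ in $Q_t$, we have $b=f(x,0,0,p^\e)$, and \eqref{P} gives
\[
|\cL'p^\e_x|\le C(1+|p^\e_x|^2),\qquad|\cL'V^\e_x|\le C(1+|p^\e_x|)|V^\e_x|,\qquad|\cL P^\e|\le C|P^\e|+o(1).
\]
For small $T_0$, the maximum principle bounds $p^\e_x$ and $V^\e_x$. It then yields $|V^\e_x-\bV'|\le Ct+o(1)$ and $|P^\e|\le C\|\psi\|_\infty+o(1)$. Hence the strict inequality $V^\e_x<\min\{p^\e L'(0),c'(0)/x\}$ persists up to time $T_0$, if $T_0$ and $\alpha_0$ are small. The bound on the cost follows as in \eqref{UA}.
\end{proof}

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{prop}]
\textbf{1.} Let $\hat U=e^{rt}(V^\e-\bV_\e)$ and $\hat P=p^\e-\bp_\e$. These functions vanish on the base of $D$. By Lemma \ref{steady} they differ from $U^\e,P^\e$ by $o(1)$, together with their $y$-derivatives. In particular $|\hat P|\le\kappa^2$ and $|\hat U|\le\kappa\rho$ in $D$.

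Subtract the equations for $(\bV_\e,\bp_\e)$ from \eqref{P}. Recall that $H_\xi$ and $S$ are globally Lipschitz in $\xi$, and that $\bV_\e'$ and $\bp_\e\,'$ are bounded. In the variables $(t,y)$, with $a=x^2/\bb^2$, we obtain
\begin{align*}
|\hat U_t-\e a\hat U_{yy}|&\le C(\hat U_y^2+|\hat P|)+o(1)|\hat U_y|,\\
|\hat P_t-\e a\hat P_{yy}|&\le C\big(|\hat U_y|+|\hat P|+o(1)\big)|\hat P_y|+C(|\hat U_y|+|\hat P|).
\end{align*}
Rescale by $s=\kappa^2t/\e$, $z=\kappa y/\e$, $F=\hat U/\e$ and $G=\hat P/\kappa^2$. Since $|\hat P|\le\min\{1,\kappa^2\}\le\kappa$, for small $\e$ we get
\begin{align}
|F_s-aF_{zz}|&\le C(F_z^2+|F_z|+|G|),\label{F}\\
|G_s-aG_{zz}|&\le C(1+|F_z|)|G_z|+|F_z|+|G|,\label{G}
\end{align}
with $C$ independent of $\kappa,\rho,\Lambda$. The function
\[
\varphi=e^{\kappa(y_1+\rho+\Lambda\kappa t-y)/\e}+e^{\kappa(y-y_2+\rho+\Lambda\kappa t)/\e}
\]
satisfies $\varphi_s=\Lambda\varphi$ and $|\varphi_z|\le\varphi=\varphi_{zz}$.

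\medskip
\textbf{2.} Suppose that $|G|\le\varphi$ in $D$ up to some time. We show that $|F|\le\varphi$ up to that time. Let $\Psi=\ln(1+\varphi)$ and $\omega=\varphi/(1+\varphi)$. Then
\[
|G|\le\min\{1,\varphi\}\le2\omega,\qquad\Psi_s=\Lambda\omega,\qquad|\Psi_z|\le\omega,\qquad\Psi_{zz}\le\omega .
\]
On the lateral sides $\Psi>\kappa\rho/\e\ge|F|$. At a first point where $|F|=\Psi$, \eqref{F} would give $\Lambda\omega\le C\omega$. Hence $|F|<\Psi\le\varphi$ if $\Lambda$ is large.

\medskip
\textbf{3.} Up to the same time, consider a point where $\varphi=\varphi_1\le1$. For small $\e$, the unit backward cylinder at this point, cut at $s=0$, lies in $D$. In this cylinder $|F|,|G|\le e\varphi_1$. The local gradient estimate for bounded solutions of parabolic equations with quadratic growth in the gradient \cite[Chapter V, \S3]{LSU} bounds $F_z$ in the cylinder of half size. There \eqref{F} can be read as a linear equation with bounded coefficients and a source of size $O(\varphi_1)$. The local $W^{2,1}_q$ estimate \cite[Chapter IV, \S10]{LSU}, with $q>3$, gives $|F_z|\le C\varphi_1$ in a smaller cylinder. Applied to \eqref{G}, it then gives $|G_z|\le C\varphi_1$ at the point. These estimates hold up to $s=0$, where the data vanish, and their constants do not depend on $\Lambda$.

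\medskip
\textbf{4.} Suppose that $|G|$ reaches $\varphi$ for the first time at some point of $D$. There $\varphi\le1$, so the point is not on a lateral side. By step 3 and \eqref{G}, $\Lambda\varphi\le C\varphi$, which is false for large $\Lambda$. Hence $|G|<\varphi$ in $D$, and $|F|,|F_z|,|G_z|\le C\varphi$ wherever $\varphi\le1$. At distance at least $2\rho$ from the lateral sides we have $\varphi\le2e^{-\kappa\rho/\e}$, and the lemma follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AA} M. Aguiar and M. Amador, Self-fulfilling debt dilution: maturity and multiplicity in debt models, \emph{Amer. Econ. Rev.} 110 (2020), 2783--2818.
\bibitem{Ar} G. Aronsson, On the partial differential equation $u_x^2u_{xx}+2u_xu_yu_{xy}+u_y^2u_{yy}=0$, \emph{Ark. Mat.} 7 (1968), 395--425.
\bibitem{Br} A. Bressan, Noncooperative differential games, \emph{Milan J. Math.} 79 (2011), 357--427.
\bibitem{BJ} A. Bressan and Y. Jiang, The vanishing viscosity limit for a system of H-J equations related to a debt management problem, \emph{Discrete Contin. Dyn. Syst. Ser. S} 11 (2018), 793--824.
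\bibitem{BMNP} A. Bressan, A. Marigonda, K. T. Nguyen and M. Palladino, A stochastic model of optimal debt management and bankruptcy, \emph{SIAM J. Financial Math.} 8 (2017), 841--873.
\bibitem{BN} A. Bressan and K. T. Nguyen, An equilibrium model of debt and bankruptcy, \emph{ESAIM Control Optim. Calc. Var.} 22 (2016), 953--982.
\bibitem{BS} A. Bressan and W. Shen, Semi-cooperative strategies for differential games, \emph{Internat. J. Game Theory} 32 (2004), 561--593.
\bibitem{CGN} R. Capuani, S. Gilmore and K. T. Nguyen, A model of debt with bankruptcy risk and currency devaluation, arXiv:1910.00187.
\bibitem{CEG} M. G. Crandall, L. C. Evans and R. F. Gariepy, Optimal Lipschitz extensions and the infinity Laplacian, \emph{Calc. Var. Partial Differential Equations} 13 (2001), 123--139.
\bibitem{DHT} P. M. DeMarzo, Z. He and F. Tourre, Sovereign debt ratchets and welfare destruction, NBER Working Paper 28599 (2021).
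\bibitem{GD} D. G\'erard-Varet and E. Dormy, On the ill-posedness of the Prandtl equation, \emph{J. Amer. Math. Soc.} 23 (2010), 591--609.
\bibitem{Gr} E. Grenier, On the nonlinear instability of Euler and Prandtl equations, \emph{Comm. Pure Appl. Math.} 53 (2000), 1067--1091.
\bibitem{LSU} O. A. Lady\v zenskaja, V. A. Solonnikov and N. N. Ural'ceva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Amer. Math. Soc., 1968.
\bibitem{Lo} E. N. Lorenz, The predictability of a flow which possesses many scales of motion, \emph{Tellus} 21 (1969), 289--307.
\bibitem{MN0} A. Marigonda and K. T. Nguyen, A debt management problem with currency devaluation, arXiv:1805.05043.
\bibitem{MN} A. Marigonda and K. T. Nguyen, Solutions to a system of first order H-J equations related to a debt management problem, arXiv:2102.03884.
\bibitem{NT} G. Nu\~no and C. Thomas, Monetary policy and sovereign debt vulnerability, Banco de Espa\~na Working Paper 1517 (2015).
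\bibitem{Os} D. N. Ostrov, Nonuniqueness for the vanishing viscosity solution with fixed initial condition in a nonstrictly hyperbolic system of conservation laws, \emph{J. Math. Anal. Appl.} 335 (2007).
\bibitem{Sa} O. Savin, Small perturbation solutions for elliptic equations, \emph{Comm. Partial Differential Equations} 32 (2007), 557--578.
\bibitem{Ti} A. N. Tikhonov, Systems of differential equations containing small parameters in the derivatives, \emph{Mat. Sbornik} 31 (1952), 575--586.
\bibitem{Deg} \emph{Well-posedness of degenerate equilibrium Hamilton--Jacobi--Bellman equations}, preprint, arXiv:2612.35173.
\end{thebibliography}
\end{document}
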